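# On the Topological Types of Efficient Sets in $\mathbb{R}^n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the efficient set $E(A|C)$ of a closed convex set $A\subset\mathbb{R}^n$ with respect to a nontrivial pointed convex cone $C$, where $A$ may be unbounded, $C$ need not be closed, and $\overline C$ may contain lines. Phu (2005) proved that for $n=2$ such a set, if nonempty, is homeomorphic to a closed interval. We ask which spaces occur under the same assumptions for larger $n$. We show that every nonempty finite-dimensional separable metrizable space occurs, and we find the exact dimensions needed. For each $k\ge1$, the least $n$ for which all nonempty locally compact, all nonempty $G_\delta$, or all nonempty subsets of $\mathbb{R}^k$ occur up to homeomorphism is $k+2$, $k+3$, or $k+4$, respectively. Borel sets already require $k+4$. Moreover, a disconnected compact metrizable space occurs in $\mathbb{R}^n$, $n\ge2$, if and only if it embeds in $\mathbb{R}^{n-2}$.

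## 1. Some Theorems on Realizable Spaces

All cones in this paper contain the origin. A convex cone $C\subset\mathbb{R}^n$ is *pointed* if $C\cap(-C)=\{0\}$, and *nontrivial* if $C\neq\{0\}$. The *efficient set* of $A\subset\mathbb{R}^n$ w.r.t. $C$ is

$$E(A|C)=\{a\in A: A\cap(a-C)=\{a\}\}=A\setminus\big(A+(C\setminus\{0\})\big).\tag{1}$$

We work with the following assumptions, taken from Phu [14]:

($A_1$) $A\subset\mathbb{R}^n$ is nonempty, closed and convex;

($A_2$) $C\subset\mathbb{R}^n$ is a nontrivial pointed convex cone;

($A_3$) the section $A\cap(a-C)$ is bounded for at least one $a\in A$.

**Theorem 1.** [14, Theorem 3] *If $n=2$ and $(A_1)$–$(A_3)$ hold, then $E(A|C)$ is homeomorphic to a nonempty closed interval of $\mathbb{R}$.*

The earlier planar results of Luc [10, 11], Huy, Phuong, and Yen [6], and Huy [5] require that $\overline C$ be pointed and that $A$, or each of its sections w.r.t. $\overline C$, be compact. Theorem 1 says that dropping these requirements creates no new topological type. Since the section at an efficient point is a singleton, $(A_3)$ holds whenever $E(A|C)\ne\emptyset$. So Theorem 1 lists all nonempty efficient sets allowed by $(A_1)$ and $(A_2)$ in the plane, and the list has four entries. *What is the list when $n>2$?*

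The classical results for $n>2$ give sufficient conditions for a simple topology. Peleg [13] proved contractibility for the nonnegative orthant, and Luc [10] extended this under suitable assumptions on the cone and the set. Connectedness was studied by Naccache [12]. Closest to our setting are Bitran and Magnanti [2], who admit nonclosed cones. They prove connectedness when some linear functional is positive on $C\setminus\{0\}$, under conditions on the recession directions of $A$. To our knowledge, the range of spaces allowed by $(A_1)$–$(A_3)$ alone has not been determined.

Call a topological space *realizable in* $\mathbb{R}^n$ if it is homeomorphic to $E(A|C)$ for some $A$ and $C$ satisfying $(A_1)$–$(A_3)$. A space realizable in $\mathbb{R}^n$ is clearly realizable in $\mathbb{R}^{n+1}$. Our main result reads as follows.

**Theorem 2.** *Let $k\ge1$.*

(a) *All nonempty locally compact subsets of $\mathbb{R}^k$ are realizable in $\mathbb{R}^n$ if and only if $n\ge k+2$. The same is true for the nonempty compact subsets.*

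(b) *All nonempty $G_\delta$ subsets of $\mathbb{R}^k$ are realizable in $\mathbb{R}^n$ if and only if $n\ge k+3$.*

(c) *All nonempty subsets of $\mathbb{R}^k$ are realizable in $\mathbb{R}^n$ if and only if $n\ge k+4$. The same is true for the nonempty Borel subsets.*

In (a) and (b), one cone serves for all sets, namely the planar lexicographic cone

$$\{0\}\times\{(s,z)\in\mathbb{R}^2: s>0,\ \text{or } s=0 \text{ and } z\ge0\}\subset\mathbb{R}^{n-2}\times\mathbb{R}^2.\tag{2}$$

It describes the problem of minimizing first $s$ and then $z$, with the other coordinates as parameters. In (c), one set $A$ serves for all subsets of $\mathbb{R}^k$, and only the cone varies. This set is given by second-order cone constraints:

$$A=\{(u,s,t,z)\in\mathbb{R}^{k+1}\times\mathbb{R}_+^3:\ |u|\le s,\ \ (s-1)^2\le sz,\ \ (s-1)^2\le tz\}.\tag{3}$$

For a large class of spaces we can also find the least dimension for each individual space.

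**Theorem 3.** *Let $n\ge2$, and let $X$ be a locally compact separable metrizable space with a compact open subset different from $\emptyset$ and $X$. Then $X$ is realizable in $\mathbb{R}^n$ if and only if there is a continuous injection of $X$ into $\mathbb{R}^{n-2}$. In particular, a disconnected compact metrizable space is realizable in $\mathbb{R}^n$ if and only if it embeds in $\mathbb{R}^{n-2}$.*

Every finite-dimensional separable metrizable space embeds in some $\mathbb{R}^k$ [4], and a subspace of $\mathbb{R}^k$ is completely metrizable exactly when it is a $G_\delta$ set [7]. By (1), the efficient set of a closed set w.r.t. a $\sigma$-compact cone, such as (2), is a $G_\delta$ set. This gives the following.

**Corollary 4.** *A nonempty space is realizable in some $\mathbb{R}^n$ if and only if it is separable, metrizable and finite-dimensional. It is realizable with a $\sigma$-compact cone if and only if it is, in addition, completely metrizable.*

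The constructions are short. Most of the work lies in the lower bounds, which must cover all closed convex sets and all pointed convex cones, including non-Borel ones. There we apply Theorem 1 to the two-dimensional faces of $A$.

## 2. Proof of Theorems 2 and 3: Sufficiency

Let $U$ be the open unit ball of $\mathbb{R}^{k+1}$ and $S^k$ its boundary. All efficient sets constructed here are nonempty, so $(A_3)$ holds automatically.

*Step 1: Adding a last criterion.* For a pointed convex cone $D\subset\mathbb{R}^m$, the set

$$\widehat D=\big((D\setminus\{0\})\times\mathbb{R}\big)\cup\big(\{0\}\times\mathbb{R}_+\big)$$

is a nontrivial pointed convex cone. Let $\varphi:\mathbb{R}^m\to[0,+\infty]$ be convex and lower semicontinuous (lsc), with effective domain $B$. Directly from (1),

$$E(\operatorname{epi}\varphi\,|\,\widehat D)=\{(y,\varphi(y)):y\in E(B|D)\}.\tag{4}$$

Here $\operatorname{epi}\varphi$ is closed, although $B$ need not be.

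Suitable functions arise by the usual convexification. Let $\psi:\mathbb{R}^m\to[0,+\infty]$ be lsc, with nonempty bounded convex effective domain $B$. Then $\operatorname{conv}(\operatorname{epi}\psi)$ is closed. Indeed, by Carathéodory's theorem a point $(y,z)$ of its closure is a limit of convex combinations $\sum_{i=1}^{m+2}\lambda_i^j(y_i^j,z_i^j)$ of points of $\operatorname{epi}\psi$. Along a subsequence, $\lambda_i^j\to\lambda_i$ and $y_i^j\to y_i$ for all $i$, and $z_i^j\to z_i$ whenever $\lambda_i>0$. Then $y=\sum_{\lambda_i>0}\lambda_iy_i$ and $z\ge\sum_{\lambda_i>0}\lambda_iz_i$, as required.

Thus $\operatorname{conv}(\operatorname{epi}\psi)$ is the epigraph of a convex lsc function $\varphi$ with effective domain $B$. We have $0\le\varphi\le\psi$, and $\varphi=\psi$ at the extreme points of $B$. In the next two steps, $\varphi$ is obtained in this way, $\psi=+\infty$ outside $B$, and $D$ is the ray spanned by the last unit vector. Then $\widehat D$ is the cone (2).

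*Step 2: Locally compact spaces in $\mathbb{R}^{k+2}$.* Let $X\neq\emptyset$ be locally compact, separable and metrizable, with a continuous injection into $\mathbb{R}^k$. Then there is a continuous injection $\iota$ of $X$ into the open lower hemisphere of $S^k$. Choose a continuous function $p:X\to\mathbb{R}_+$ with compact sublevel sets, and put

$$B=U\cup\iota(X),\qquad \psi(y)=\frac1{1-|y|}\ \ (y\in U),\qquad \psi(\iota(x))=p(x)\ \ (x\in X).$$

The set $B$ is convex, and $\psi$ has compact sublevel sets. The set $E(B|D)=\iota(X)$ consists of extreme points of $B$. Hence the set (4) is the image of $x\mapsto(\iota(x),p(x))$. This map is continuous, injective and proper, so it is an embedding. This proves sufficiency in Theorems 2(a) and 3.

*Step 3: $G_\delta$ sets in $\mathbb{R}^{k+3}$.* By stereographic projection, we may take $X$ to be a nonempty $G_\delta$ subset of $S^k$. Put

$$B=\big(\overline U\times\{0\}\big)\cup\big((\overline U\setminus X)\times(-1,0)\big).$$

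This set is convex because $\overline U$ is strictly convex. It is a union of compact sets $B_0,B_1,\dots$ with $B_0=\overline U\times\{0\}$. The function $\psi(y)=\min\{j:y\in B_j\}$ is lsc, and $\varphi=0$ on $B_0$. Since $E(B|D)=X\times\{0\}$, the set (4) equals $X\times\{(0,0)\}$.

*Step 4: Arbitrary sets in $\mathbb{R}^{k+4}$.* Let $\emptyset\ne X\subset S^k$. The set (3) is the epigraph of a convex lsc function $\varphi$ with effective domain

$$B=\{(u,s,t):|u|\le s,\ s>0,\ t>0\}\cup\big(\overline U\times\{(1,0)\}\big),$$

and $\varphi=0$ on the second part. Put

$$D=\{0\}\cup\{(u,s,t): s>0,\ |u|\le s,\ \text{and } t\ge0 \text{ whenever } u/s\in X\}.$$

For two nonzero elements of $D$, the quotient $(u+u')/(s+s')$ is a convex combination of $u/s$ and $u'/s'$ with positive weights. If it lies on $S^k$, it therefore equals both of them. Hence $D$ is a convex cone, and it is clearly pointed.

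A point $(u,s,t)\in B$ with $t>0$ is not efficient, since we can subtract $(u/2,s/2,0)\in D$. A point $(u,1,0)\in B$ with $u\notin X$ is not efficient, since we can subtract $(u/2,1/2,-1)\in D$. Finally, let $x\in X$ and suppose that

$$(x,1,0)=(u,s,t)+(u',s',t'),\qquad (u,s,t)\in B,\quad (u',s',t')\in D\setminus\{0\}.$$

As above, $u'/s'=x$, so $t'\ge0$. This forces $t=0$, hence $s=1$ and $s'=0$, a contradiction. Thus $E(B|D)=X\times\{(1,0)\}$, and (4) gives $E(A|\widehat D)=X\times\{(1,0,0)\}$. ∎

## 3. Proof of Theorems 2(a) and 3: Necessity

From now on, $A$ satisfies $(A_1)$, $C$ is a pointed convex cone, possibly trivial, and $E=E(A|C)$. An *arc* is a homeomorphic image of $[0,1]$, and a set is *arc-free* if it contains no arc. Every path in an arc-free subset of $\mathbb{R}^n$ is constant.

*Step 5: Elementary facts.* The set $E$ does not change if $C$ is intersected with the subspace parallel to $\operatorname{aff}A$. So we may assume $\operatorname{int}A\neq\emptyset$ whenever convenient. If $C$ is trivial, then $E=A$. Together with Theorem 1, this shows:

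$$\text{if }\dim A\le2,\text{ then }E\text{ is empty or arcwise connected.}\tag{5}$$

Every nonempty compact subset of $\mathbb{R}^n$ has an efficient point w.r.t. every pointed convex cone [11, p. 50, Corollary 3.11]. Since $A$ is convex, efficiency is a local property: for each closed ball $W$,

$$E(A\cap W|C)\cap\operatorname{int}W=E\cap\operatorname{int}W.\tag{6}$$

Let $A_f$ be the set of minimizers of $\langle f,\cdot\rangle$ on $A$, and put

$$C^*=\{f:\langle f,c\rangle\ge0\ \ \forall c\in C\},\qquad C^+=\{g:\langle g,c\rangle>0\ \ \forall c\in C\setminus\{0\}\}.$$

If $f\in C^*$ and $a\in A_f$, then $A\cap(a-C)\subset A_f$. Hence

$$E(A_f|C)=E\cap A_f\quad\text{for } f\in C^*.\tag{7}$$

If $\operatorname{int}A\ne\emptyset$ and $C$ is nontrivial, then

$$\overline E\subset\bigcup\{A_f:f\in C^*,\ |f|=1\}.\tag{8}$$

For $a\in E$, this follows by separating the disjoint convex sets $a-C$ and $\operatorname{int}A$. It extends to $\overline E$ because the right-hand side is closed.

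*Step 6: Cones with a strictly positive functional.* We claim:

*If $A$ is compact and $C^+\neq\emptyset$, then $E$ is connected. If, in addition, $E$ has a nonempty relatively open arc-free subset, then $E$ is a singleton.*

The first assertion is essentially known from [2], but we need its proof for the second. We use induction on $\dim A$, and may assume that $\operatorname{int}A\neq\emptyset$ and that $C$ is nontrivial.

The map $g\mapsto A_g$ is upper semicontinuous with nonempty compact convex values, and $C^+$ is convex. So $E_0=\bigcup_{g\in C^+}A_g$ is a connected subset of $E$. Let $f\in C^*\setminus\{0\}$ and $g\in C^+$, and let $a$ be a cluster point of a sequence $a_j\in A_{f+g/j}\subset E_0$. Then $a\in A_f$. Also $\langle g,a_j\rangle\le\langle g,b\rangle$ for all $b\in A_f$, so $a$ minimizes $g$ on $A_f$. Therefore

$$E(A_f|C)\cap\overline{E_0}\ne\emptyset\quad\text{for all } f\in C^*\setminus\{0\}.\tag{9}$$

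These sets $E(A_f|C)$ are connected by induction, and their union is $E$ by (7) and (8). Hence $E$ is connected.

Now let $O$ be open, with $O\cap E$ nonempty and arc-free. Take $a\in O\cap E$ and $f\in C^*\setminus\{0\}$ with $a\in A_f$. By induction, $E(A_f|C)=\{a\}$. So $a\in\overline{E_0}$ by (9), and there is a point $b\in O\cap E_0$.

The set $G=\{g\in C^+:b\in A_g\}$ is nonempty and closed in $C^+$. For $g\in C^+$, the convex set $A_g\subset E$ is a singleton whenever it meets $O$. Thus, by upper semicontinuity, each point of $G$ has a convex neighborhood in $C^+$ on which $g\mapsto A_g$ is a continuous single-valued map into $O\cap E$. This map is constant, since $O\cap E$ is arc-free. So $G$ is also open in $C^+$, whence $G=C^+$ and $E_0=\{b\}$. By (9), each $E(A_f|C)$ with $f\in C^*\setminus\{0\}$ contains $b$, and by induction it equals $\{b\}$. Hence $E=\{b\}$.

*Step 7: The loss of two dimensions.* Let $\operatorname{int}A\ne\emptyset$. We claim:

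*Suppose that* (i) *$E$ has a compact relatively open subset different from $\emptyset$ and $E$, or* (ii) *$E$ is arc-free and has more than one point. Then $n\ge3$, the cone $C$ contains a nonzero vector orthogonal to $C^*$, and there is a continuous injection $E\to\mathbb{R}^{n-2}$.*

In both cases $C$ is nontrivial, and $n\ge3$ by (5). Choose a closed ball $W$ whose interior contains the compact subset and one further point of $E$ in case (i), or two points of $E$ in case (ii). By (6), the set $E(A\cap W|C)$ violates the conclusion of Step 6. Hence $C^+=\emptyset$.

Consequently, a relative interior point $g$ of $C^*$ satisfies $\langle g,c\rangle=0$ for some unit vector $c\in C$. The function $\langle\cdot,c\rangle$ is nonnegative on $C^*$ and vanishes at $g$, so it vanishes on $C^*$.

Choose orthonormal coordinates $(y,z)\in\mathbb{R}^{n-1}\times\mathbb{R}$ with $c=(0,1)$, and regard $C^*$ as a subset of $\mathbb{R}^{n-1}$. Let $\pi(y,z)=y$, and let $M$ be the boundary of the convex set $\pi(A)$. Since $c\in C$, the map $\pi$ is injective on $E$. For $f\in C^*\setminus\{0\}$ we have

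$$A_f=A\cap\pi^{-1}(\pi(A_f))\quad\text{and}\quad\pi(A_f)\subset M.\tag{10}$$

So $\pi(\overline E)\subset M$ by (8). Radial projection from a point $o\in\operatorname{int}\pi(A)$ maps $M$ homeomorphically onto an open subset of $S^{n-2}$. This gives a continuous injection $E\to S^{n-2}$.

It remains to see that a point is omitted. There is a unit vector $v\in\pi(C)$, since otherwise $C=\mathbb{R}_+c$ and $c\in C^*$. For $f\in C^*\setminus\{0\}$ and $a\in A_f$ we have $\langle f,\pi(a)-o\rangle<0\le\langle f,v\rangle$. So $v$ is omitted, and the claim is proved.

Case (i) is the necessity in Theorem 3. For Theorem 2(a), apply it to the union of $[0,1]^k$ and an isolated point. By invariance of domain, $n-2\ge k$. ∎

## 4. Proof of Theorem 2(b): Necessity

Let $\Delta\subset[0,1]$ be the Cantor ternary set, placed on the first axis of $\mathbb{R}^k$. Put

$$X_0=(\mathbb{R}^k\setminus\Delta)\cup\{0\},$$

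and let $X$ be $X_0$ together with an isolated point $*$. Shrinking $\mathbb{R}^k$ to an open ball shows that $X$ is homeomorphic to a $G_\delta$ subset of $\mathbb{R}^k$.

Suppose that $h:X\to E$ is a homeomorphism, where $\operatorname{int}A\neq\emptyset$ and $n\le k+2$. Step 7 applies, and invariance of domain gives $n=k+2$. We keep the notation of Step 7 and identify $M$ with an open subset of $S^k$. Then $\eta=\pi\circ h:X\to S^k$ is a continuous injection. Put $P=\eta(X)$.

*Step 8: Segments avoiding $P$.* Since $E\ne\emptyset$, the vector $-c$ is not a recession direction of $A$. So $A+\mathbb{R}_+c$ is closed [15, Corollary 9.1.2]. It is the epigraph of an lsc convex function $\varphi$ which is finite exactly on $\pi(A)$. For $y\in\pi(A)$ write $\hat y=(y,\varphi(y))\in A$. Then $y\in P$ if and only if $\hat y\in E$.

Let $f\in C^*\setminus\{0\}$ and $y\in\pi(A_f)\setminus P$. We claim that there is $d=(v,w)\in C$ with $v\ne0$ such that

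$$\hat y-td\in A_f\quad\text{and}\quad y-tv\in M\setminus P\qquad\text{for all small }t\ge0.\tag{11}$$

This is a variant of the closedness argument in Step 4 of [14]. By (7) and (10), there is $d=(v,w)\in C\setminus\{0\}$ with $\hat y-d\in A_f$. The definition of $\varphi$ excludes $v=0$. Put $y_t=y-tv$. The function $\gamma(t)=\varphi(y_t)+tw$ is finite and lsc on $[0,1]$, and $\gamma(1)\le\gamma(0)$. So it attains its minimum at some $\tau\in(0,1]$. For $0\le t<\tau$,

$$\hat y_t-\hat y_\tau=(\tau-t)d+(\gamma(t)-\gamma(\tau))c\in C\setminus\{0\}.$$

Thus $y_t\notin P$, which proves (11).

Choose an open ball $N$ about $0$ such that $h(X_0\cap N)$ is bounded, and put $Q=\pi\big(\overline{h(X_0\cap N)}\big)$. Then $Q$ is compact, and $\varphi<\mu$ on $Q$ for some real $\mu$. By (8), each point of $Q$ lies in some $\pi(A_f)$ with $f\in C^*\setminus\{0\}$.

*Step 9: The case $k\ge2$.* For $q\in(\Delta\cap N)\setminus\{0\}$, choose open balls $V_j$ centered at $q$, with radii strictly decreasing to zero, such that $\overline{V_j}\subset N\setminus\{0\}$ and the spheres $S_j=\partial V_j$ miss $\Delta$. The sets $X_0\cap V_j$ and $X_0\setminus\overline{V_j}$ are connected, because a zero-dimensional set does not separate a connected open subset of $\mathbb{R}^k$ [4].

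By the Jordan–Brouwer theorem, $S^k\setminus\eta(S_j)$ has two components, each with boundary $\eta(S_j)$. By invariance of domain, $\eta(X_0)$ is a neighborhood of $\eta(S_j)$, so it meets both. Hence one component, say $\Omega_j$, contains $\eta(X_0\cap V_j)$, and the other contains $\eta(X_0\setminus\overline{V_j})$.

The connected set $\overline{\Omega_{j+1}}$ misses $\eta(S_j)$ and contains $\eta(S_{j+1})\subset\Omega_j$. So $\overline{\Omega_{j+1}}\subset\Omega_j$. Therefore $H_q=\bigcap_j\Omega_j$ is nonempty and compact. It misses $\eta(X_0)$, because $q\notin X_0$.

The sets $H_q$ are pairwise disjoint. Indeed, let $q'\ne q$, and mark the objects belonging to $q'$ by primes. For large $j$, the closed balls $\overline{V_j}$ and $\overline{V'_j}$ are disjoint. Then $\overline{\Omega_j}$ misses $\eta(S'_j)$ and contains $\eta(S_j)$, which lies outside $\Omega'_j$. Being connected, $\overline{\Omega_j}$ misses $\Omega'_j$.

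There are uncountably many $q$, so we can fix one for which $H=H_q$ has empty interior and does not contain $\eta(*)$. Then $H\cap P=\emptyset$. A connected neighborhood of a point of $H$ is not contained in all the $\Omega_j$, so it meets some $\eta(S_j)\subset Q$. Hence $H\subset Q$.

Choose $f\in C^*\setminus\{0\}$ with $\pi(A_f)\cap H\ne\emptyset$. The set

$$R=\{(y,z)\in A_f:y\in H,\ z\le\mu\}$$

is nonempty. It is compact, because $\varphi$ is bounded below on $H$. So it has an efficient point, necessarily of the form $\hat y$ with $y\in H$. The short segment of points $y-tv$ given by (11) misses every $\eta(S_j)$, and therefore stays in $H$. Since $\varphi(y)<\mu$, we get $\hat y-td\in R$ for small $t>0$. This contradicts the efficiency of $\hat y$ in $R$.

*Step 10: The case $k=1$.* Now $C^*$ is a closed convex cone in $\mathbb{R}^2$, so its boundary contains at most two unit vectors. Let $f\in C^*\setminus\{0\}$ and $y\in\pi(A_f)\setminus P$. The vector $v\neq0$ in (11) satisfies $\langle f,v\rangle=0$, while $\langle\cdot,v\rangle\ge0$ on $C^*$. So $f$ lies on the boundary of $C^*$. Hence there are $f_1,f_2\in C^*\setminus\{0\}$ with

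$$Q\setminus P\subset L_1\cup L_2,\qquad L_i=\pi(A_{f_i}).$$

Each $L_i\subset M$ is a convex subset of a line. By (5) and (7), each $E\cap A_{f_i}$ is connected or empty.

The interval $N$ contains infinitely many gaps of $\Delta$, and each gap is a component of $X$. By (10), all but at most two of these gaps $J$ satisfy $\eta(J)\cap(L_1\cup L_2)=\emptyset$. The corresponding sets $\eta(J)$ are disjoint open intervals of the circle $S^1$, so together they have infinitely many endpoints.

Let $y$ be an endpoint of such an $\eta(J)$. Then $y\in Q$. The components of $\mathbb{R}\setminus\Delta$ have disjoint open images, so $y\notin\eta(\mathbb{R}\setminus\Delta)$. Thus $y$ is $\eta(0)$, or $\eta(*)$, or a point of some $L_i$. In the last case it is an endpoint of $L_i$, since otherwise $L_i$ would be a neighborhood of $y$ in $M$ and would meet $\eta(J)$. This leaves at most six possibilities for $y$, a contradiction. ∎

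## 5. Proof of Theorem 2(c): Necessity

We write $\dim$ for covering dimension, with $\dim\emptyset=-1$. On convex sets it agrees with affine dimension. We use the following facts about separable metrizable spaces.

($D_1$) A countable union of closed subsets of dimension $\le m$ has dimension $\le m$. A subset of $\mathbb{R}^p$ or $S^p$ has dimension $p$ if and only if its interior is nonempty. A set which separates $[0,1]^k$ has dimension at least $k-1$. See [4].

($D_2$) If a continuous surjection $\Gamma\to Z$ between finite-dimensional compact spaces has contractible fibers, then $\dim\Gamma\ge\dim Z$. This follows from the Vietoris–Begle theorem and Alexandroff's cohomological characterization of dimension; see [16].

($D_3$) (Vaĭnšteĭn; see [3, Section 4.3].) Given a continuous surjection $\Gamma\to\Lambda$ between nonempty finite-dimensional compact spaces, let $\Lambda_i$ be the set of points whose fiber has dimension at least $i$. Then
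$$\dim\Gamma\le\max\{i+\dim\Lambda_i: i\ge0,\ \Lambda_i\ne\emptyset\}.$$

*Step 11: Arc-free efficient sets.* Let $E$ be arc-free. If $E$ has more than one point, then $\dim A\ge3$, and by Step 7 each compact $Z\subset E$ embeds in $\mathbb{R}^{\dim A-2}$. The image is arc-free, so its interior is empty. In all cases,

$$\dim Z\le\max\{0,\dim A-3\}\quad\text{for compact }Z\subset E.\tag{12}$$

Next we find a $G_\delta$ subset $E^\sharp$ of $\mathbb{R}^n$ such that

$$E\cap A_f\subset E^\sharp\subset E\quad\text{whenever } f\in C^*\text{ and }\dim A_f\le2.\tag{13}$$

Define a $\sigma$-compact pointed convex cone $C^\sharp$ with $C\subset C^\sharp\subset\overline C$ by induction on the dimension of the span of $C$. Let $\{0\}^\sharp=\{0\}$. For nontrivial $C$, put

$$L=\overline C\cap(-\overline C),\qquad C^\sharp=(\overline C\setminus L)\cup(C\cap L)^\sharp.$$

Here $L$ is a proper subspace of the span of $C$, since otherwise the convex set $C$ would be dense in its span and hence equal to it. The set $C^\sharp$ is a convex cone because $(\overline C\setminus L)+\overline C\subset\overline C\setminus L$. Its other properties are immediate.

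By (1), $E^\sharp=E(A|C^\sharp)$ is a $G_\delta$ set contained in $E$. Let $f$ be as in (13), let $a\in E\cap A_f$, and let $W$ be a closed ball centered at $a$. By (5) and (7), $E(A_f|C)=\{a\}$. By (6), $a$ is isolated in $E(A_f\cap W|C)$, so this set also equals $\{a\}$, again by (5). Its subset $E(A_f\cap W|C^\sharp)$ is nonempty by compactness, and so contains $a$. Since $(C^\sharp)^*=C^*$, formulas (6) and (7) for $C^\sharp$ give $a\in E^\sharp$. This proves (13).

*Step 12: Normals of large faces.* Let $\operatorname{int}A\ne\emptyset$, and put $\Sigma_j=\{f\in S^{n-1}:\dim A_f\ge j\}$. Thus $\Sigma_j=\emptyset$ for $j\ge n$. For $1\le j\le n-1$ we claim:

*There is a countable set $\Theta_j\subset\Sigma_j\setminus\Sigma_{j+1}$ which meets every subset of $\Sigma_j$ of dimension at least $n-1-j$.*

We first recall the standard covering argument for singular points of convex functions (cf. [1, 17]). Split the coordinates as $x=(x',x'')$, where $x'$ consists of some $j$ of them. Fix a rational ball $V\subset\mathbb{R}^j$ and a positive integer $l$. Let $T$ be the set of all $f\in\mathbb{R}^n$ with

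$$V\subset\{a':a\in A_f,\ |a|\le l\}.$$

If nonempty, $T$ is a closed cone. The set $\Sigma_j$ is the union of the countably many compact *pieces* $T\cap S^{n-1}$ obtained in this way.

For $a\in A_f$ and $b\in A_g$ we have $\langle f-g,a-b\rangle\le0$. If $f,g\in T$ and $f''=g''$, it follows that $\langle f'-g',\cdot\rangle\le0$ on $V-V$, so $f=g$. Hence $f\mapsto f''/|f''|$ is well defined on the piece and embeds it in $S^p$, where $p=n-1-j$. In particular, $\dim\Sigma_j\le n-1-j$ by ($D_1$).

In each piece, choose a countable dense subset of the part lying outside $\Sigma_{j+1}$. Let $\Theta_j$ be the union of these subsets. By ($D_1$), a subset of $\Sigma_j$ of dimension $p$ contains a $p$-dimensional relatively open subset of some piece. This open subset is not contained in $\Sigma_{j+1}$, whose dimension is at most $p-1$. So it meets $\Theta_j$.

*Step 13: Countably many tests.* The key statement is the following.

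*Let $E$ be arc-free. There is a countable family of pairs $(F,F')$, with $F\subset A$ closed and $F'\subset E$ a $G_\delta$ subset of $\mathbb{R}^n$, such that every compact $Z\subset E$ with $\dim Z\ge\max\{0,\dim A-4\}$ satisfies*

$$\dim\big(Z\cap(F\setminus F')\big)<\dim(Z\cap F)\tag{14}$$

*for at least one pair.*

We use induction on $\dim A$. If $E$ has at most one point, the pair $(A,E)$ suffices. Otherwise, we may assume that $\dim A=n$ and that $C$ is nontrivial. Take the pair $(A,E^\sharp)$, together with the families given by induction for the sets $A_f$ with $f\in C^*\cap\bigcup_j\Theta_j$. By (7), these pairs are of the required kind.

Let $Z$ be as in the statement, and suppose that (14) fails for $(A,E^\sharp)$. The set $Z\setminus E^\sharp$ is $\sigma$-compact. By ($D_1$), it contains a compact set $Z_0$ with $\dim Z_0=\dim Z$. Consider the compact set

$$\Gamma=\{(a,f)\in Z_0\times(C^*\cap S^{n-1}):a\in A_f\}.$$

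By (8), it projects onto $Z_0$. The fiber over $a$ is the intersection of $S^{n-1}$ with the closed convex cone $\{f\in C^*:a\in A_f\}$. This cone is pointed because $\operatorname{int}A\ne\emptyset$, so the fiber is contractible. By ($D_2$), $\dim\Gamma\ge n-4$.

Now apply ($D_3$) to the other projection of $\Gamma$, for which

$$\Lambda_i=\{f\in C^*\cap S^{n-1}:\dim(Z_0\cap A_f)\ge i\}.$$

We obtain an index $i\ge0$ with $\Lambda_i\ne\emptyset$ and $\dim\Lambda_i\ge n-4-i$. Moreover,

$$\Lambda_i\subset\Sigma_{i+3}.$$

For $i=0$ this follows from (13), since $Z_0\cap E^\sharp=\emptyset$. For $i\ge1$ it follows from (12), applied to $A_f$.

In particular, $i+3\le n-1$. Since $n-4-i=n-1-(i+3)$, Step 12 provides $f\in\Lambda_i\cap\Theta_{i+3}$. Then $\dim A_f=i+3$, and

$$\dim(Z\cap A_f)\ge i\ge\max\{0,\dim A_f-4\}.$$

By induction, $Z\cap A_f$ satisfies (14) for some pair belonging to $A_f$. For this pair $F\subset A_f$, so $Z$ satisfies (14) too.

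*Step 14: A Borel set which is not realizable in $\mathbb{R}^{k+3}$.* Krasinkiewicz [8] and Levin [9] proved that every continuous function from a compact metric space to an interval can be uniformly approximated by continuous functions whose fibers contain only indecomposable continua. Such fibers are arc-free. After rescaling, we obtain a continuous function $\beta:[0,1]^k\to\mathbb{R}$ with arc-free fibers whose range contains $[-1,2]$. For $t$ in the Cantor set $\Delta\subset[0,1]$, the fiber $\beta^{-1}(t)$ separates the cube, so its dimension is at least $k-1$.

Choose an $F_{\sigma\delta}$ set $Y\subset\Delta$ which is not a countable union of $G_\delta$ sets [7, Theorem 22.4], and put

$$X=\beta^{-1}(Y).$$

This is a nonempty Borel set. It is arc-free, since $\beta$ is constant on each of its connected subsets.

Suppose that $h:X\to E$ is a homeomorphism and $n\le k+3$. By Lavrentiev's theorem [7, Theorem 3.9], $h$ extends to an embedding $\tilde h:\tilde X\to\mathbb{R}^n$ of a $G_\delta$ subset $\tilde X\supset X$ of the cube. The set

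$$\tilde Y=\Delta\setminus\beta\big([0,1]^k\setminus\tilde X\big)$$

is a $G_\delta$ set containing $Y$. For $t\in\tilde Y$, the set $Z_t=\tilde h(\beta^{-1}(t))$ is compact, and $\dim Z_t\ge k-1\ge\max\{0,\dim A-4\}$. Since $\tilde h$ is injective,

$$Z_t\subset E\ \ \text{for }t\in Y,\qquad Z_t\cap E=\emptyset\ \ \text{for }t\in\tilde Y\setminus Y.\tag{15}$$

For an $F_\sigma$ set $F\subset\mathbb{R}^n$ and an integer $m\ge-1$, put

$$Y(F,m)=\{t\in\tilde Y:\dim(Z_t\cap F)\le m\}.$$

We show that this is a $G_\delta$ set. By ($D_1$), it suffices to treat closed $F$. Then $t\in Y(F,m)$ means that, for every positive integer $l$, the compact set $Z_t\cap F$ is covered by finitely many open subsets of $\mathbb{R}^n$ of diameter less than $1/l$, no $m+2$ of which have a common point. For fixed $l$ this is an open condition on $t\in\tilde Y$. Indeed, $t\mapsto Z_t\cap F$ is upper semicontinuous, by the compactness of the cube and the continuity of $\beta$ and $\tilde h$.

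Finally, with the countable family of Step 13,

$$Y=\bigcup_{(F,F')}\ \bigcup_{m\ge-1}\Big(Y(F\setminus F',m)\setminus Y(F,m)\Big).\tag{16}$$

To see this, note that the right-hand side consists of those $t\in\tilde Y$ for which $Z_t$ satisfies (14) for some pair. Every $t\in Y$ has this property, by (15) and Step 13. Conversely, (14) forces $Z_t$ to meet $F'\subset E$, and then $t\in Y$ by (15).

A difference of two $G_\delta$ sets is a countable union of $G_\delta$ sets. So (16) contradicts the choice of $Y$. Hence $X$ is not realizable in $\mathbb{R}^{k+3}$, and Theorem 2 is proved. ∎

## 6. Concluding Remarks

The vector $c\in C$ found in Step 7 is orthogonal to $C^*$, so $-c\in\overline C$. Thus, if $A$ is closed and convex and $\overline C$ is pointed, the efficient set is never a disconnected compact set, nor an arc-free set with more than one point. Phu's passage from the pointedness of $\overline C$ to that of $C$ adds no topological type in the plane, but it is indispensable for these spaces.

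For arc-free efficient sets, the proofs show how the possibilities grow with the dimension. In $\mathbb{R}^2$, such a set has at most one point. In $\mathbb{R}^3$, it is a $G_\delta$ set by (8) and (13), so the Cantor set is realizable there and the space of rationals is not. In $\mathbb{R}^4$, it is a countable union of $G_\delta$ sets, by Step 13 applied to singletons. In $\mathbb{R}^5$, every nonempty subset of the line is realizable, which gives $2^{\mathfrak c}$ topological types.

Theorem 3 decides realizability in a given $\mathbb{R}^n$ only for the spaces named there. We do not have a description of all spaces realizable in a fixed dimension $n\ge3$.
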